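# Tight Performance Guarantees for Multi-Agent Policies under Communication Restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider teams of agents that pursue a joint reach-avoid objective while only $K$ of them can exchange local information in each round. Soudijani and Dimitrova (IJCAI 2025) assign an entropy cost $D$ to a pair of action and communication policies, and state that the restriction lowers the success probability by at most $\sqrt{1-e^{-D}}$. We determine the exact worst-case relation between this cost and the loss. For an optimal action policy with value $v^*$, an explicit restricted execution succeeds with probability at least $v^*e^{-D/v^*}$, so the loss is at most the square of the earlier bound. This is one case of an inequality that covers all positional action policies and holds with a smaller, value-weighted cost. For every $K$ below the number of agents, we give games in which no protocol exceeds the guarantee. Improving on it is NP-hard even when a nearly lossless protocol exists. We also show that the earlier bound fails, even at $D=0$, for the imaginary-play execution for which it was stated.

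## 1 Introduction

A joint policy for a cooperative multi-agent system is usually computed as if one controller saw the state of every agent. At run time this information has to travel over a network, which may be unable to serve all agents at once. The designer then needs to know how much of the planned performance survives, and how the agents should act to retain it.

We work in the model of Soudijani and Dimitrova [2025], abbreviated [SD25]. The agents must reach a set of joint target states without visiting an unsafe one. Part of each agent's state is public. In each round, a *communication policy* uses the public information to select $K$ agents that may share their local states, and an *action policy* prescribes what the team should do. The main theorem of [SD25], their Theorem 1, compares the value $v$ of the action policy with the value $\hat v$ of its restricted execution. It states that

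$$v-\hat v\le\sqrt{1-e^{-D}},\tag{1}$$

where $D$ measures the dependencies between agents that the communication policy does not cover. Their synthesis method minimizes an upper bound $\bar D$ on $D$ over action policies with the optimal value $v^*$.

In this paper, we replace (1) by a best possible inequality. For the optimal policies that the synthesis method produces, it reads

$$\hat v\ge v^*e^{-D/v^*},\qquad\text{and hence}\qquad v^*-\hat v\le 1-e^{-D}.$$

The loss is thus linear in small costs, and the guarantee is positive at every finite cost. For arbitrary action policies, our inequality (Theorem 1) implies both (1) and

$$v-\hat v\le D+\sqrt{2(v^*-v)D}.$$

It remains true when each state's contribution to the cost is multiplied by the gap between the best and the worst success probability from that state. We show that it is tight against all restricted protocols (Theorem 2), and that efficient algorithms cannot improve the factor $e^{-D/v^*}$ unless $\mathrm P=\mathrm{NP}$ (Theorem 4).

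These guarantees require care about the execution. In [SD25], agents simulate the teammates they cannot hear, a scheme called *imaginary play*. We show that (1) is false for this scheme, and that no nontrivial loss bound in terms of $D$ holds for it (Proposition 1). The proof in [SD25] in effect analyzes agents that sample from conditional marginals of the action policy, and our inequality applies to such agents. It also yields two guarantees for imaginary play itself: one for a fixed coalition without public information (Corollary 2), and one for all games after a conversion of the policies (Theorem 3).

**Related work.** Dobbe et al. [2017] use rate-distortion theory to derive local policies from a centralized one. It is known that conditional marginals are the best local approximations of a centralized policy in KL divergence [Warrington et al., 2021; Vyaltsev et al., 2026; Li, 2026]. Our Proposition 2 is a weighted form of this fact.

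In imitation learning, Foster et al. [2024] bound the loss in a finite-horizon MDP through the Hellinger distance between path distributions. Their bound is linear in the squared distance for deterministic experts. For stochastic experts it has a logarithmic factor, and a square-root term governed by the variance of the expert's advantages. Tiapkin et al. [2023] prove a related variance-aware Pinsker inequality. It is therefore known that the square root can disappear for special policies. We obtain the exact trade-off in terms of KL divergence, with no loss of constants or logarithms and no bound on the horizon. The reduction to Bernoulli distributions is standard [Gerchinovitz et al., 2017]. Subtracting the probability mass common to all inputs of a channel is Doeblin's minorization argument [Raginsky, 2016; Makur and Singh, 2023]. Our Lemma 2 carries this idea through the Bellman inequalities.

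Apart from [SD25], the closest work is that of Karabag et al. [2022], who introduce imaginary play and measure dependence by the total correlation $C_{\rm tot}$. They give the loss bounds $\sqrt{1-e^{-C_{\rm tot}}}$ and, when communication fails at rate $\rho$, $\sqrt{1-e^{-\rho C_{\rm tot}}}$. They also give multiplicative guarantees based on path length, which vanish when communication is never available. For optimal policies, the execution we analyze achieves the squares of both loss bounds.

## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$, and $\Delta(\Omega)$ for the set of distributions on $\Omega$. Logarithms are natural, $H$ denotes entropy, and $0\cdot\infty=0$.

**Divergences.** For $x,x'\ge0$, let $\psi(x,x')=x\log(x/x')$, with $\psi(0,x')=0$ and with $\psi(x,0)=\infty$ for $x>0$. This function is positively homogeneous and lower semicontinuous, and $\psi(x,x')\ge x-x'$. It is subadditive by the log-sum inequality [Cover and Thomas, 2006]. The KL divergence is $D_{KL}(p\|p')=\sum_a\psi(p(a),p'(a))$.

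**Definition 1.** For $\alpha\le\beta$ and $x,x'\in[\alpha,\beta]$, the *interval divergence* is

$$\Phi_{\alpha,\beta}(x,x')=\psi(x-\alpha,\,x'-\alpha)+\psi(\beta-x,\,\beta-x').$$

In particular, $\Phi_{0,1}$ is the KL divergence between two Bernoulli distributions.

**Multi-agent Markov decision processes.** In an MMDP $M$, each agent $i\in[N]$ has finite sets of states $\mathcal S^i$ and actions $\mathcal A^i$, a nonempty set of enabled actions in each state, and a transition function $P^i$. Joint states and actions are tuples, $P(s,a,s')=\prod_iP^i(s^i,a^i,s'^i)$, and the initial state is $s_{\rm init}$. We write $Pf(s,a)=\sum_{s'}P(s,a,s')f(s')$.

A *policy* maps finite paths to distributions over enabled joint actions. It is *positional* if it depends only on the last state. The random path up to time $t$ is $X_t=S_0A_1S_1\cdots A_tS_t$. A superscript $B\subseteq[N]$ selects the components of the agents in $B$.

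A *reach-avoid objective* consists of disjoint sets $\mathcal S_{\rm target}$ and $\mathcal S_{\rm avoid}$ of joint states. We call their elements *terminal*, and let $T\le\infty$ be the time of the first visit to a terminal state. The *value* $V^\sigma(s)$ of a policy $\sigma$ is the probability, starting from $s$, that $T<\infty$ and $S_T\in\mathcal S_{\rm target}$.

Let $V^*=\sup_\sigma V^\sigma$ and $V^{\min}=\inf_\sigma V^\sigma$, and let $v^*$ and $v^{\min}$ be their values at $s_{\rm init}$. Both functions are computable by linear programming. At nonterminal states, they satisfy $V^*(s)=\max_aPV^*(s,a)$ and $V^{\min}(s)=\min_aPV^{\min}(s,a)$ [Baier and Katoen, 2008, Chapter 10].

## 3 Problem Formulation

An action policy may depend on information that an agent can almost, but not exactly, infer. We begin with an instance of this situation.

**Example 1.** Two agents cannot exchange local states. In round 1, the local state of agent 2 becomes a uniform $z\in\mathbb Z_m$, where $m\ge2$. In round 2, agent 2 keeps $z$ and publicly displays a signal $\zeta$. The signal equals $z$ with probability $1-\delta\in(0,1)$, and is otherwise uniform on the other values. In round 3, agent 1 chooses an element of $\mathbb Z_m$ as its local state. The team succeeds if this element is $z$. An optimal action policy reads $z$, but for small $\delta$ the signal serves nearly as well.

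**Definition 2** ([SD25]). A *cooperative Markov game* is an MMDP together with a number $K\le N$ and factorizations $\mathcal S^i=\mathcal O^i\times\mathcal L^i$ into public and local states. Let $\mathcal O=\prod_i\mathcal O^i$, and let $\mathcal A_{\rm comm}$ be the set of *coalitions* $c\subseteq[N]$ of size $K$. A *pair* $\pi$ consists of a communication policy $\pi_{\rm comm}:\mathcal O\to\Delta(\mathcal A_{\rm comm})$ and a positional action policy $\pi_{\rm act}$.

Throughout, $\mathbb P$, $\mathbb E$ and $H$ refer to the unrestricted execution of $\pi_{\rm act}$, whose value is $v=V^{\pi_{\rm act}}(s_{\rm init})$. We write $S_t=(O_t,L_t)$.

A coalition $c$ defines a partition $\mathcal B(c)$ of the agents into *blocks*: $c$ itself, if nonempty, and the remaining singletons. Let $w_B(o)$ be the probability that $B\in\mathcal B(c)$ when $c\sim\pi_{\rm comm}(o)$, and put $Z^B_t=(O_t,L^B_t)$. In this notation, the cost of [SD25] is

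$$D=\sum_{t\ge0}\Big[\sum_B\sum_{z=(o,l^B)}w_B(o)\,\mathbb P(Z_t^B=z)\,H(A^B_{t+1}S^B_{t+1}\mid Z^B_t=z)-H(A_{t+1}S_{t+1}\mid S_t)\Big].\tag{2}$$

Their proxy $\bar D\ge D$ is the bracket in (2) evaluated once, with the occupancy measure (the expected visit counts) in place of the law at time $t$. For this purpose they assume $\mathbb E[T]<\infty$, and end the process after time $T$ with a dedicated sink action. When $K=0$ and $|\mathcal O|=1$, we also use the total correlation

$$C_{\rm tot}=\lim_{n\to\infty}\Big[\sum_iH(X^i_n)-H(X_n)\Big].$$

All games that we construct, including Example 1, follow the same conventions. They last a fixed number of rounds, after which the agents idle, and each public state contains the round number. An agent has a single action unless a choice is mentioned, and unmentioned state components do not change. The terminal states are those after the last round, and all of them that are not targets are unsafe. In such games, $\bar D=D$.

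### Execution under Restricted Communication

Our impossibility results apply to a broad class of executions. In a *restricted protocol*, the agents have unlimited memory and share an unlimited random seed. Each round's coalition is a function of the seed and the public history, and its members pool everything they know. Each agent then acts on the seed, the public history, its own path, and whatever it has learned in coalitions.

The Markov chain $\widehat M_\pi$ of [SD25] describes one such protocol, *imaginary play*. Each agent stores a copy of every other agent's local state, initially correct. A round proceeds as follows.

1. A coalition $c$ is drawn from $\pi_{\rm comm}$.
2. Each block forms a joint state from the public state, its members' true local states, and the copies that its lowest-numbered member holds of the other agents.
3. Each block independently draws a joint action from $\pi_{\rm act}$ at that state, and performs its own components.
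4. Each agent redraws its copy of every other agent $k$ from $P^k$, applied to the state and action used by its block, and conditioned on the new public state of $k$.

The cost $D$ does not control this protocol.

**Proposition 1.** *Let $m\ge2$ and $\varepsilon>0$.*

*(a) There are a game with $N=3$ and $K=2$ and a pair with $v=v^*=1$ and $D=\bar D=0$, for which imaginary play has value $1/m$.*

*(b) For $N=2$ and $K\le1$, there is a game with $v^*=1$ in which every pair with an optimal action policy has $D=\bar D\le\varepsilon$ and imaginary-play value $1/m$. In this game, imaginary play consults $\pi_{\rm act}$ only at states of positive occupancy.*

The proof is in Appendix A. The argument for (1) in [SD25] identifies the action probabilities of the restricted execution with the conditional marginals of the unrestricted one. Imaginary play does not have this property, but the agents are free to sample from those marginals directly. This leads to the following problem.

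**Problem 1.** Determine the largest value that a restricted protocol can be guaranteed to achieve, given $v^{\min}$, $v$, $v^*$ and $D$. Construct a protocol that achieves it.

## 4 Policy Synthesis

Fix a game, an objective and a pair $\pi$. We first define a weighted cost and state the guarantee it provides. We then turn the guarantee into a synthesis procedure. All proofs are in Appendix B.

### 4.1 A Value-Weighted Cost Function

A dependency between agents can do harm only while the outcome is still under the team's control. We quantify the remaining control by a pair of functions.

**Definition 3.** An *envelope* for $\pi_{\rm act}$ is a pair $\alpha,\beta:\mathcal S\to[0,1]$ such that $\alpha\le V^{\min}\le\beta$ and

$$\alpha(s)\le P\alpha(s,a),\qquad P\beta(s,a)\le\beta(s)$$

whenever $s$ is nonterminal and $\pi_{\rm act}(s)(a)>0$. We put $g=\beta-\alpha$, $\alpha_0=\alpha(s_{\rm init})$ and $\beta_0=\beta(s_{\rm init})$.

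The *standard envelope* $(V^{\min},V^*)$ is an envelope for every action policy. If $\pi_{\rm act}$ is deterministic, so is $(V^{\min},V^{\pi_{\rm act}})$. We can therefore arrange $\beta_0=v$ whenever $\pi_{\rm act}$ is optimal or deterministic.

Each block acts on its *view* $Y^B_t$. We consider three kinds of views:

- *positional* views $Y^B_t=Z^B_t$, for which we assume $\mathbb E[T]<\infty$;
- *clocked* views $Y^B_t=(t,Z^B_t)$;
- *recall* views $Y^B_t=X^B_t$, which we use only when $K=0$ and $|\mathcal O|=1$.

A family $r$ of *local rules* assigns to each block $B$ and view $y$ a distribution $r^B(y)$ over the enabled actions of $B$. To follow $r$, the team draws $c$ from $\pi_{\rm comm}$, and each block in $\mathcal B(c)$ independently samples from its rule. Define

$$j_r(X_t)=\sum_c\pi_{\rm comm}(O_t)(c)\,D_{KL}\Big(\pi_{\rm act}(S_t)\,\Big\|\bigotimes_{B\in\mathcal B(c)}r^B(Y^B_t)\Big),\qquad J(r)=\mathbb E\sum_{t<T}g(S_t)\,j_r(X_t).$$

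**Definition 4.** The *marginal rule* $q^B(y)$ is the distribution proportional to

$$\mu^B(y,a^B)=\mathbb E\sum_{t<T}g(S_t)\,\mathbf 1\{Y^B_t=y,\ A^B_{t+1}=a^B\}.\tag{3}$$

It is arbitrary if all these weights vanish. Following $q$ is called *marginal play*, and the *weighted cost* is $C=J(q)$.

**Proposition 2.** *The marginal rules minimize $J$. Moreover, $C\le\bar D$ for positional views, $C\le D$ for clocked views, and $C\le C_{\rm tot}$ for recall views.*

The next theorem is our main result.

**Theorem 1.** *For every game, objective, pair, envelope and kind of view, the value $\hat v$ of marginal play satisfies*

$$\Phi_{\alpha_0,\beta_0}\big(v,\min\{v,\hat v\}\big)\le C.\tag{4}$$

*More generally, let $r$ be any local rules. Suppose that after each path $\tau$ the team follows $r$ with probability $\lambda(\tau)\le\rho$, and otherwise has full communication and follows $\pi_{\rm act}$. Then its value satisfies (4) with $\rho J(r)$ in place of $C$.*

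With $\rho=1$, the second part allows an adversary that sees the whole path to decide when communication is restricted. It also covers the unweighted conditional marginals that appear in the proof in [SD25], since the proof of Proposition 2 shows that they satisfy $J(r)\le D$.

Inequality (4) has the following explicit consequences.

**Corollary 1.** *Suppose that $\hat v$ satisfies (4) with a finite right-hand side $d$. Then:*

*(a) $v-\hat v\le\sqrt{1-e^{-d}}$.*

*(b) $v-\hat v\le d+\sqrt{2(\beta_0-v)d}$.*

*(c) If $\beta_0=v>0$, then $\hat v\ge ve^{-d/v}$, and hence $v-\hat v\le1-e^{-d}$.*

Taking clocked views, the standard envelope and $d=D$ gives the bounds announced in the introduction. In the absence of public information and of changing coalitions, they also hold for unmodified imaginary play.

**Corollary 2.** *Suppose that $|\mathcal O|=1$ and that $\pi_{\rm comm}$ always selects the same coalition. Then the value of imaginary play satisfies (4) with right-hand side $D$. If $K=0$, it satisfies (4) with right-hand side $C_{\rm tot}$.*

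Neither a finer analysis nor a different protocol can improve (4).

**Theorem 2.** *Let $N\ge2$ and $0\le K<N$. Let $0\le\alpha_0<\hat v<v\le\beta_0\le1$, with $(\hat v-\alpha_0)/(\beta_0-\alpha_0)$ rational. There are a two-round game with $v^{\min}=\alpha_0$ and $v^*=\beta_0$, and an action policy of value $v$, such that:*

- *every communication policy gives $D=\bar D=\Phi_{\alpha_0,\beta_0}(v,\hat v)$;*
- *every restricted protocol has value exactly $\hat v$.*

These parameters form a dense set, so Theorem 1 gives the best continuous guarantee for Problem 1. The case $\alpha_0=0$, $v=\beta_0$ gives optimal action policies for which no protocol exceeds $v^*e^{-D/v^*}$.

### 4.2 Computing the Policies

Given an action policy with $\mathbb E[T]<\infty$, such as a solution of the program in [SD25], we construct a new pair in two steps.

**Computing the local rules.** We compute the standard envelope and the occupancy measures $\nu_s=\mathbb E\sum_{t<T}\mathbf 1\{S_t=s\}$. Formula (3) then gives the positional marginal rules $q$. They do not depend on the communication policy.

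**Selecting the coalitions.** For each public state $o$, we choose a coalition $c(o)$ that minimizes

$$\kappa(o,c)=\sum_l\nu_{(o,l)}\,g(o,l)\,D_{KL}\Big(\pi_{\rm act}(o,l)\,\Big\|\bigotimes_{B\in\mathcal B(c)}q^B(o,l^B)\Big).$$

The new pair $\pi'$ selects $c(o)$ with probability one, and has the action policy

$$\pi'_{\rm act}(o,l)=\bigotimes_{B\in\mathcal B(c(o))}q^B(o,l^B).$$

The construction requires two linear programs, one linear system, and a number of arithmetic operations and logarithms that is polynomial in the explicit size of $M$ and in $|\mathcal A_{\rm comm}|$.

**Theorem 3.** *The imaginary-play value $\hat v$ of $\pi'$, that is, its reach-avoid probability in the chain $\widehat M_{\pi'}$ of [SD25], satisfies*

$$\Phi_{v^{\min},v^*}\big(v,\min\{v,\hat v\}\big)\le\sum_o\min_c\kappa(o,c)\le\min_{\pi_{\rm comm}}\bar D_{(\pi_{\rm comm},\pi_{\rm act})}.$$

*In particular, if $v^*>0$, any pair with an optimal action policy and proxy cost $\bar D$ is converted into a pair with $\hat v\ge v^*e^{-\bar D/v^*}$.*

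In the games of Theorem 2, no better protocol exists. One might hope to find a better protocol efficiently whenever there is one. The next theorem rules this out unless $\mathrm P=\mathrm{NP}$.

**Theorem 4.** *Fix $\varepsilon>0$ and a dyadic number $\theta=k/2^h\in(0,1)$. Consider explicitly given two-round games with $N=4h$, $K=0$ and $v^*>0$, supplied with an optimal action policy for which $e^{-D/v^*}=\theta$. It is NP-hard to distinguish the following cases:*

- *some deterministic positional local rules have value at least $(1-\varepsilon)v^*$;*
- *every restricted protocol has value at most $(\theta+\varepsilon)v^*$.*

## 5 Evaluation of the Guarantees

We illustrate the size of the improvement in three scenarios. All numbers are evaluations of closed formulas, rounded down.

**Scenario 1: an optimal action policy.** We take $v=v^*=0.958$, the optimal value in the fourth benchmark of [SD25], and vary the cost.

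| $D$ | 0.001 | 0.01 | 0.1 | 1 |
|---|---|---|---|---|
| $v^*-\sqrt{1-e^{-D}}$ | 0.926 | 0.858 | 0.649 | 0.162 |
| $v^*e^{-D/v^*}$ | 0.957 | 0.948 | 0.863 | 0.337 |

**Scenario 2: a noisy public signal.** In Example 1 with $m=2$ and $\delta=0.01$, the cost is $D\approx0.056$. Formula (1) promises $0.766$, whereas imaginary play achieves $0.5$. For marginal play, Corollary 1 guarantees $0.945$, and the true value is $(1-\delta)^2+\delta^2\approx0.980$.

**Scenario 3: unavoidable risk.** We add to the last round of Scenario 2 an independent hazard that the team survives with probability $0.1$. Then $v^*=0.1$, the cost $D$ is unchanged, and the standard envelope gives $C=0.1D$. Formula (1) is now vacuous. Corollary 1 guarantees $0.057$ with the cost $D$ and $0.094$ with the cost $C$. The true value is $0.098$.

## 6 Discussion and Future Work

**Limitations.** The converted action policy $\pi'_{\rm act}$ need not be optimal under full communication. By Proposition 1(b), this is unavoidable if one insists on imaginary play. A team can instead keep $\pi_{\rm act}$ for unrestricted rounds and use the marginal rules in the others, as Theorem 1 permits. Our procedure works with the explicit joint state space, and Theorem 4 is proved only for $K=0$.

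**Optimizing the weighted cost.** The standard envelope does not depend on the action policy. The positional cost $C$ is therefore obtained from the formula for $\bar D$ by multiplying each state-action occupancy measure by the fixed coefficient $g(s)$. We have not tested how this objective behaves in nonlinear solvers.

**Richer executions.** Lemma 2 below applies to every policy, including those induced by protocols that relay messages or correlate blocks through shared randomness. Such protocols cannot improve the worst case, but they may help on structured families of games.

## A Proof from Section 3

**Proof of Proposition 1.** (a) Local states lie in $\mathbb Z_m$ and are initially $0$. In round 1, agents 2 and 3 each choose their local state. In round 2, agent 1 chooses its local state. The target is $l^1=l^3$.

Under $\pi_{\rm act}$, agents 2 and 3 choose the same uniform element $b$, and agent 1 then chooses $l^3$. Thus $v=v^*=1$. The coalition is $\{2,3\}$ in round 1 and $\{1,2\}$ afterwards.

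All transitions are deterministic. In round 1, the action of the coalition and the joint action both have entropy $\log m$, and agent 1 has no choice. In round 2, we have $l^3=l^2$ almost surely, so each block's action is determined by its view. Every bracket in (2) therefore vanishes.

Under imaginary play, agent 1 draws its own joint action in round 1. Its copies of both teammates become a uniform $b'$ that is independent of $b$. In round 2, the coalition takes the state of agent 3 from the copy held by agent 1. Agent 1 therefore chooses $b'$, and succeeds with probability $1/m$.

(b) Take the game of Example 1. All $m^2$ combinations $(z,\zeta)$ have positive probability, so every optimal action policy chooses $z$ in each of the corresponding states. For $K\le1$ all blocks are singletons. The brackets of (2) for rounds 1 and 2 vanish, and the one for round 3 gives

$$D=H(z\mid\zeta)=-(1-\delta)\log(1-\delta)-\delta\log\frac{\delta}{m-1}.$$

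This tends to $0$ with $\delta$.

Under imaginary play, agent 1's copy after round 1 is a uniform $z'$ that is independent of $z$. In round 2, the transition from $z'$ gives positive probability to every signal and never changes the local state. Conditioning it on $\zeta$ therefore leaves the copy at $z'$. Agent 1 consults $\pi_{\rm act}$ at $(z',\zeta)$, chooses $z'$, and succeeds with probability $1/m$. ∎

## B Proofs from Section 4

We first express the three known costs as sums of divergences.

**Proof of Proposition 2.** Expanding the divergence in $J$ gives

$$J(r)=-\mathbb E\sum_{t<T}g(S_t)H(\pi_{\rm act}(S_t))-\sum_B\sum_{y,a^B}w_B(o)\,\mu^B(y,a^B)\log r^B(y)(a^B),$$

where $o$ is the public state determined by $y$. For positional views, the first term and all weights are finite because $\mathbb E[T]<\infty$. The other views determine $t$, and for them we read the identity separately for each $t$.

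By Gibbs' inequality, $q^B(y)$ minimizes the contribution of each $B$ and $y$. Hence $C\le J(r)$. This remains true if the $r^B(y)$ are allowed to have total mass less than one.

Now consider (2). Given its state and action, each agent moves independently according to $P^i$. By the chain rule, each entropy in (2) is thus an action entropy plus the expected transition entropies of the agents involved. The transition entropies cancel, since $\sum_{B\ni i}w_B(o)=1$ for all $i$ and $o$.

Let $r^B(t,z)$ be the law of $A^B_{t+1}$ given $Z^B_t=z$. After the cancellation, the $t$-th bracket of (2) equals

$$\mathbb E\Big[\log\pi_{\rm act}(S_t)(A_{t+1})-\sum_Bw_B(O_t)\log r^B(t,Z_t^B)(A^B_{t+1})\Big]=\mathbb E\,j_r(X_t).\tag{5}$$

Since $j_r\ge0$ and $g\le1$, we obtain $C\le J(r)\le\sum_t\mathbb E\,j_r(X_t)=D$ for clocked views.

For positional views, apply the same computation to the occupancy measure, with $r^B(z)$ the normalized occupancy of the actions of $B$ at $z$. It expresses $\bar D$ as the occupancy-weighted sum of $j_r$. The sink action contributes nonnegative terms at terminal states, and may leave $r^B(z)$ with mass less than one on the original actions. Thus again $C\le J(r)\le\bar D$.

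Finally, by the chain rule, $C_{\rm tot}$ is (2) with $X_t^B$ in place of $Z_t^B$. The computation leading to (5) then gives $C\le C_{\rm tot}$ for recall views. ∎

The proof of Theorem 1 rests on two lemmas. The first collects properties of the interval divergence.

**Lemma 1.**

*(a) $\Phi_{\alpha,\beta}(x,x')$ is nonnegative, vanishes when $x=x'$, and is jointly convex and lower semicontinuous in its four arguments.*

*(b) Enlarging the interval $[\alpha,\beta]$ does not increase $\Phi_{\alpha,\beta}(x,x')$.*

*(c) Let $p,p'$ be distributions on a finite set, and let $x_a,x'_a\in[\alpha,\beta]$. Then*

$$\Phi_{\alpha,\beta}\Big(\sum_ap(a)x_a,\ \sum_ap'(a)x'_a\Big)\le(\beta-\alpha)D_{KL}(p\|p')+\sum_ap(a)\,\Phi_{\alpha,\beta}(x_a,x'_a).$$

*Proof.* (a) Nonnegativity follows from $\psi(x,x')\ge x-x'$, and the value on the diagonal from $\psi(x,x)=0$. The function $\psi$ is convex, being homogeneous and subadditive, and it is lower semicontinuous. Both terms of $\Phi$ compose it with linear maps.

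(b) For $u\ge0$, subadditivity gives $\psi(x+u,x'+u)\le\psi(x,x')+\psi(u,u)=\psi(x,x')$. Apply this to each term of $\Phi$.

(c) If $\alpha=\beta$, both sides vanish. If $\alpha<\beta$ and $D_{KL}(p\|p')=\infty$, there is nothing to prove. Otherwise $p'(a)>0$ whenever $p(a)>0$, and so for all $u,u'\ge0$,

$$\psi\big(p(a)u,\,p'(a)u'\big)=u\,\psi\big(p(a),p'(a)\big)+p(a)\,\psi(u,u').$$

By subadditivity, the left side of (c) is at most

$$\sum_a\Big[\psi\big(p(a)(x_a-\alpha),\,p'(a)(x'_a-\alpha)\big)+\psi\big(p(a)(\beta-x_a),\,p'(a)(\beta-x'_a)\big)\Big].$$

Apply the identity to both terms, and use $(x_a-\alpha)+(\beta-x_a)=\beta-\alpha$. ∎

The second lemma compares $\pi_{\rm act}$ with an arbitrary policy. It takes the place of Lemma 1 of [SD25], and does not require either policy to terminate.

**Lemma 2.** *Let $(\alpha,\beta)$ be an envelope for $\pi_{\rm act}$, and let $\sigma$ be any policy, with value $\hat v$. Then $\alpha_0\le\min\{v,\hat v\}\le v\le\beta_0$, and*

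$$\Phi_{\alpha_0,\beta_0}\big(v,\min\{v,\hat v\}\big)\le R(\sigma):=\mathbb E\sum_{t<T}g(S_t)\,D_{KL}\big(\pi_{\rm act}(S_t)\,\|\,\sigma(X_t)\big).$$

*Proof.* Fix $n$. Consider the finite tree of paths that have positive probability under $\pi_{\rm act}$, cut off at time $\min\{T,n\}$. For a node $\tau$ with last state $s$, we define numbers $x(\tau)$ and $x'(\tau)$ by backward induction.

At a leaf, let $x(\tau)=x'(\tau)=V^{\min}(s)$. At an inner node, call an enabled action $a$ *supported* if $\pi_{\rm act}(s)(a)>0$. For supported $a$, let

$$x(\tau,a)=\sum_{s'}P(s,a,s')\,x(\tau as'),\qquad x'(\tau,a)=\sum_{s'}P(s,a,s')\,x'(\tau as').$$

For the other enabled actions, let $x(\tau,a)=x'(\tau,a)=V^{\min}(s)$. Finally, let

$$x(\tau)=\sum_a\pi_{\rm act}(s)(a)\,x(\tau,a),\qquad x'(\tau)=\sum_a\sigma(\tau)(a)\,x'(\tau,a).$$

By induction and Definition 3, all these numbers lie in $[\alpha(s),\beta(s)]$. Write $x_n$ and $x'_n$ for the values at the root.

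*Comparison with the true values.* Every continuation from $s$, whatever its first action, succeeds with probability at least $V^{\min}(s)$. By induction, $x'(\tau)$ is therefore at most the success probability of $\sigma$ after $\tau$. In particular $x'_n\le\hat v$, and likewise $x_n\le v$. Moreover,

$$x_n=\mathbb E\,V^{\min}(S_{\min\{T,n\}})\ge\mathbb P(T\le n,\ S_T\in\mathcal S_{\rm target}),$$

so $x_n\to v$. This proves $\alpha_0\le\min\{v,\hat v\}$ and $v\le\beta_0$.

*The recursion.* Let $\varphi(\tau)=\Phi_{\alpha(s),\beta(s)}(x(\tau),x'(\tau))$, which vanishes at the leaves. At an inner node and for supported $a$, the interval $[\alpha(s),\beta(s)]$ contains $[P\alpha(s,a),P\beta(s,a)]$, which in turn contains $x(\tau,a)$ and $x'(\tau,a)$. Lemma 1(b) and joint convexity give

$$\Phi_{\alpha(s),\beta(s)}\big(x(\tau,a),x'(\tau,a)\big)\le\Phi_{P\alpha(s,a),P\beta(s,a)}\big(x(\tau,a),x'(\tau,a)\big)\le\sum_{s'}P(s,a,s')\,\varphi(\tau as').$$

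Combining this with Lemma 1(c) yields

$$\varphi(\tau)\le g(s)\,D_{KL}\big(\pi_{\rm act}(s)\|\sigma(\tau)\big)+\sum_{a,s'}\pi_{\rm act}(s)(a)\,P(s,a,s')\,\varphi(\tau as').$$

Unrolling this inequality from the root gives $\Phi_{\alpha_0,\beta_0}(x_n,x'_n)\le R(\sigma)$.

*The limit.* The claim is trivial if $\hat v\ge v$. Otherwise $x'_n\le\hat v\le x_n$ for all large $n$. The function $\Phi_{\alpha_0,\beta_0}(x_n,\cdot)$ is convex, nonnegative and zero at $x_n$. Hence

$$\Phi_{\alpha_0,\beta_0}(x_n,\hat v)\le\Phi_{\alpha_0,\beta_0}(x_n,x'_n)\le R(\sigma).$$

Let $n\to\infty$ and use lower semicontinuity. ∎

**Proof of Theorem 1.** The execution in the second part of the theorem is the policy

$$\sigma(X_t)=\big(1-\lambda(X_t)\big)\,\pi_{\rm act}(S_t)+\lambda(X_t)\sum_c\pi_{\rm comm}(O_t)(c)\bigotimes_{B\in\mathcal B(c)}r^B(Y_t^B).$$

The KL divergence is convex in its second argument, so $D_{KL}(\pi_{\rm act}(S_t)\|\sigma(X_t))\le\rho\,j_r(X_t)$. Thus $R(\sigma)\le\rho J(r)$, and Lemma 2 applies. Marginal play is the case $r=q$ and $\lambda\equiv\rho=1$. ∎

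**Proof of Corollary 1.** We may assume that the loss $u=v-\hat v$ is positive.

(a) Lemma 1(b) gives $\Phi_{0,1}(v,\hat v)\le d$. The inequality of Bretagnolle and Huber [1979] bounds the total variation distance between $p$ and $p'$ by $\sqrt{1-e^{-D_{KL}(p\|p')}}$. Apply it to the Bernoulli distributions with means $v$ and $\hat v$.

(b) Put $\gamma=\beta_0-v$. Lemma 1(b) gives

$$d\ge\Phi_{0,\beta_0}(v,\hat v)=\psi(v,\hat v)+\psi(\gamma,\gamma+u)\ge u+\psi(\gamma,\gamma+u).\tag{6}$$

If $\gamma=0$, this is the claim. Otherwise it says that $f(u/\gamma)\le\eta$, where $f(x)=x-\log(1+x)$ and $\eta=d/\gamma$. Since $e^{\sqrt{2\eta}}\ge1+\sqrt{2\eta}+\eta$, we have $f(\eta+\sqrt{2\eta})\ge\eta$. As $f$ is strictly increasing on $[0,\infty)$, it follows that $u/\gamma\le\eta+\sqrt{2\eta}$.

(c) For $\gamma=0$, the first inequality in (6) reads $v\log(v/\hat v)\le d$, that is, $\hat v\ge ve^{-d/v}$. The function $1-e^{-x}$ is concave and zero at $0$, and $v\le1$. Hence $v(1-e^{-d/v})\le1-e^{-d}$. ∎

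**Proof of Corollary 2.** With $|\mathcal O|=1$, the conditioning in step 4 of imaginary play is vacuous. As the blocks never change, the joint state formed by each block evolves exactly as the unrestricted process, independently of the other blocks.

The real paths of the blocks are therefore independent, and each has the same law as under $\mathbb P$. This is the path law of the policy

$$\sigma(X_t)=\bigotimes_B\mathbb P(A^B_{t+1}\in\cdot\mid X^B_t).$$

Since $g\le1$,

$$R(\sigma)\le\sum_{t\ge0}\Big[\sum_BH(A^B_{t+1}\mid X^B_t)-H(A_{t+1}\mid S_t)\Big].$$

By the cancellation in the proof of Proposition 2, the right side equals $C_{\rm tot}$ when $K=0$. In general, conditioning on $Z^B_t$ instead of $X^B_t$ can only increase it, and turns it into $D$. Now apply Lemma 2. ∎

**Proof of Theorem 2.** Write $(\hat v-\alpha_0)/(\beta_0-\alpha_0)=k/m$ with $0<k<m$. Put $p=(v-\alpha_0)/(\beta_0-\alpha_0)$ and $I=\{0,\dots,k-1\}\subset\mathbb Z_m$.

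In round 1, each agent $i<N$ receives an independent uniform local state $z^i\in\mathbb Z_m$. Agent $N$ receives a public flag, which is *win*, *lose* or *play* with probabilities $\alpha_0$, $1-\beta_0$ and $\beta_0-\alpha_0$. In round 2, agent $N$ chooses its local state $a\in\mathbb Z_m$. The team succeeds if the flag is *win*, or if it is *play* and $a-\sum_iz^i\in I$. Thus $v^{\min}=\alpha_0$ and $v^*=\beta_0$.

On the flag *play*, the action policy chooses $a=\sum_iz^i+\xi$. Here $\xi$ takes each value in $I$ with probability $p/k$, and each other value with probability $(1-p)/(m-k)$. On the other flags it chooses $a=0$. Its value is $\alpha_0+(\beta_0-\alpha_0)p=v$.

The block that contains agent $N$ has at most $\max\{K,1\}\le N-1$ members, so it omits some agent $i<N$. Given this block's view on the flag *play*, the action $a$ is therefore uniform. No other agent has a choice. By (5), every communication policy gives

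$$D=(\beta_0-\alpha_0)\Big[p\log\frac{p}{k/m}+(1-p)\log\frac{1-p}{1-k/m}\Big]=\Phi_{\alpha_0,\beta_0}(v,\hat v).$$

Now take any restricted protocol, and condition on its seed and on the flag *play*. This fixes the coalition of round 2, and with it an agent $i<N$ outside the block of agent $N$. The communication in round 1 took place before $z^i$ was drawn, so $a$ is a function of the other variables $z^j$. Consequently $a-\sum_jz^j$ is uniform, and the protocol has value $\alpha_0+(\beta_0-\alpha_0)k/m=\hat v$. ∎

**Proof of Theorem 3.** Under $\pi'_{\rm act}(o,l)$, the action of a block $B\in\mathcal B(c(o))$ has law $q^B(o,l^B)$. The block knows $o$ and $l^B$ exactly, so its imaginary copies have no effect on what it does. In particular, it does not matter how step 4 is resolved if it conditions on a null event.

The blocks sample independently. Imaginary play of $\pi'$ therefore has the same real path law as positional marginal play of $(\pi'_{\rm comm},\pi_{\rm act})$.

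For any $\pi_{\rm comm}$, the positional weighted cost of $(\pi_{\rm comm},\pi_{\rm act})$ is $\sum_{o,c}\pi_{\rm comm}(o)(c)\,\kappa(o,c)$, and $\pi'_{\rm comm}$ minimizes this expression. The first inequality now follows from Theorem 1, the second from Proposition 2, and the last claim from Corollary 1(c). ∎

**Proof of Theorem 4.** We use the following theorem of Håstad [2001]. Consider systems of equations $x_{i_1}x_{i_2}x_{i_3}=b$ over $\{\pm1\}$, with three distinct variables in each equation. For every $\eta\in(0,1/4)$, it is NP-hard to distinguish systems in which a fraction $1-\eta$ of the equations can be satisfied from systems in which at most a fraction $1/2+\eta$ can.

Given such a system with $n$ variables, let $\mathcal E$ be the multiset of tuples $(i_1,i_2,i_3,b)$ obtained by listing each equation in all six orders.

*The game.* There are $h$ groups, each consisting of three players and a referee. In round 1, each player privately receives a uniform index in $[n]$, and each referee privately receives a uniform element of $\mathcal E$. In round 2, each player chooses a sign and stores it next to its index.

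Call a state *matched* if, in every group, the players' indices are those of the referee's tuple, in order. This has probability $n^{-3h}$. Conditioned on it, the referees' tuples are still independent and uniform.

Let $\chi_j$ be the product of the three signs of group $j$ and its referee's $b$. Fix a set $I\subset\{\pm1\}^h$ of size $k$ that contains $(1,\dots,1)$. The team succeeds if the state is matched and $\chi\in I$. Thus $v^*=n^{-3h}$, and for fixed $h$ the game has polynomial size.

*The action policy.* In a matched state, $\pi_{\rm act}$ is uniform over the winning joint actions, which form a fraction $\theta$ of all joint actions. In other states it is uniform over all joint actions. This policy is optimal.

Flipping two signs in one group preserves $\chi$, so each player's sign is uniform in every state. By (5), $D$ is the expected divergence of $\pi_{\rm act}$ from the uniform distribution in round 2. Hence $D=v^*\log(1/\theta)$, as required.

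*Completeness.* Suppose that an assignment $x$ satisfies a fraction $1-\eta$ of the equations, and let a player with index $i$ answer $x_i$. Conditioned on a match, $\chi=(1,\dots,1)$ with probability at least $(1-\eta)^h$. The value is therefore at least $(1-\eta)^hv^*$.

*Soundness.* Suppose that no assignment satisfies more than a fraction $1/2+\eta$. The players may use different assignments, which we handle by a standard decoupling argument (compare Khot and Naor [2008]).

Let $\Lambda(x,y,z)$ be the average of $b\,x_{i_1}y_{i_2}z_{i_3}$ over $\mathcal E$, and let $f(x)=\Lambda(x,x,x)$. Then $f\le2\eta$ on $\{\pm1\}^n$. Since $f$ is odd and multilinear, $|f|\le2\eta$ on $[-1,1]^n$. By homogeneity, $|f|\le54\eta$ on $[-3,3]^n$. The form $\Lambda$ is symmetric and trilinear, so

$$6\Lambda(x,y,z)=\frac18\sum_{\epsilon\in\{\pm1\}^3}\epsilon_1\epsilon_2\epsilon_3\,f(\epsilon_1x+\epsilon_2y+\epsilon_3z).$$

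Hence $|\Lambda(x,y,z)|\le9\eta$ for all $x,y,z\in\{\pm1\}^n$.

Fix the seed of a restricted protocol. As $K=0$, each player's sign is a function of its index. Conditioned on a match, the $\chi_j$ are independent, and the mean of each is such a value of $\Lambda$. Every vector in $I$ thus has probability at most $((1+9\eta)/2)^h$. Averaging over the seed, the protocol has value at most $\theta(1+9\eta)^hv^*$.

Choosing $\eta$ so small that $(1-\eta)^h\ge1-\varepsilon$ and $\theta(1+9\eta)^h\le\theta+\varepsilon$ completes the reduction. ∎
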